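# A short algebraic proof of finite termination for the inner-outer quadratic model updating algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inner-outer algorithm of Andretta, Birgin, and Raydan updates the damping and stiffness matrices of a second-order model, and removes unwanted eigenvalues by adding cuts based on a quadratic Rayleigh quotient. Its finite termination was established by means of uniform continuity and compactness. We give a short proof under the same hypotheses: a positive definite mass matrix, bounded variables, and a fixed margin $\varepsilon>0$ in the cuts. Evaluating one scalar quadratic at a root of another shows that any two iterates are an explicit distance apart, and the pigeonhole principle does the rest. No continuity or limit argument is involved. The proof also yields an explicit bound on the number of iterates, which is exponential in the number of variables.

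**Keywords:** Quadratic matrix model updating, quadratic Rayleigh quotient, cutting planes, finite termination.

## 1 Introduction

The free vibrations of a finite element model with mass, damping, and stiffness matrices $M$, $D$, and $K$ are governed by the eigenpairs of the pencil

$$Q(\lambda)=\lambda^2M+\lambda D+K; \tag{1}$$

see, e.g., [3, 13]. In model updating one looks for a small change of $D$ and $K$ that keeps their symmetry and sparsity and gives the pencil some prescribed eigenpairs. Such a change may push other eigenvalues into a forbidden region.

Andretta, Birgin, and Raydan [1] handle this difficulty by solving a sequence of nonlinear programs. Whenever a forbidden eigenvalue appears, its eigenvector is used to build a cut, which is imposed with a margin $\varepsilon>0$ from then on. Their cuts come from the quadratic Rayleigh quotient [5, 13], and they credit Geromel [4] and Hu [6] with earlier uses of eigenvector cuts. Their main result, [1, Theorem 3.1], is that the process is finite. The proof shows that the two functions defining the cuts are uniformly continuous in the matrices and the vector jointly. It then divides the iterations into two classes and, in each class, obtains a contradiction from an accumulation point of eigenvectors.

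That reasoning belongs to a tradition that goes back to Kelley [7] and to Blankenship and Falk [2]; for cuts with a margin, see [8] and [12, Corollary 3.6]. The most economical form of it that we know extracts a subsequence along which the type of cut is constant and the matrices and eigenvectors converge, and then passes to the limit. This is brief to write. However, it still rests on the joint continuity of the root functions and on the compactness of the product of a box and a sphere, and it gives no iteration count.

In this paper we replace those ingredients by the factorization of a quadratic polynomial. We compare two iterates along a single vector, so eigenvectors from different iterations are never compared and the iterations need not be divided into classes. The key observation is that each root of a quadratic is either its rightmost or its leftmost root. As a result, one inequality covers both types of cut.

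Two of the devices we use are borrowed. Counting well-separated iterates in a bounded set is standard for Lipschitz constraints; see Mutapcic and Boyd [9] and, for spectral cuts in semidefinite programming, [11, Lemma 5.1]. Those estimates do not apply directly here, because the cuts of [1] are not Lipschitz in general. Evaluating one polynomial at a root of another is the first step of Ostrowski's perturbation bound for roots [10, Appendix A]. Our contribution is to combine these devices with the observation above. The proof does not invoke any result from the works cited.

Section 2 sets up the optimization model. Section 3 recalls the algorithm and proves the theorem. Section 4 works out a small example, and Section 5 contains some closing comments.

## 2 The optimization model

Let $M,D,K\in\mathbb R^{n\times n}$ be symmetric, with $M$ positive definite, and let $\mu>0$ be the smallest eigenvalue of $M$. For a matrix $A=(a_{ij})$, write $\|A\|_{\max}=\max_{i,j}|a_{ij}|$.

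Given $U>0$, let $B$ be the set of pairs $(\tilde D,\tilde K)$ of real symmetric matrices that vanish wherever $D$ and $K$, respectively, vanish, and that satisfy $\|\tilde D\|_{\max}\le U$ and $\|\tilde K\|_{\max}\le U$. Taking the free entries on and above the diagonals as coordinates, we identify $B$ with the box $[-U,U]^{n_{\rm nz}}$, where $n_{\rm nz}$ is the number of those entries.

For prescribed eigenpairs $(\lambda_i,x_i)\in\mathbb C\times\mathbb C^n$, $i=1,\dots,p$, the model of [1] is

$$\begin{array}{ll}
\text{Minimize} & \|\tilde D-D\|_F^2+\|\tilde K-K\|_F^2\\
\text{subject to} & (\lambda_i^2M+\lambda_i\tilde D+\tilde K)x_i=0,\quad i=1,\dots,p,\\
& (\tilde D,\tilde K)\in B.
\end{array} \tag{2}$$

In addition, no eigenvalue of the updated pencil may have real part greater than a given number $\hat\lambda\in\mathbb R$. The cuts are there to enforce this last requirement.

## 3 Nonlinear cuts and finite termination

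For $(\tilde D,\tilde K)\in B$ and a unit vector $u\in\mathbb C^n$, consider the polynomial

$$q(t)=u^*(t^2M+t\tilde D+\tilde K)u=mt^2+dt+k. \tag{3}$$

Its coefficients are real, and $m=u^*Mu\ge\mu$. Its roots are

$$\theta_1(\tilde D,\tilde K,u)=\frac{-d+\sqrt{d^2-4mk}}{2m}
\quad\text{and}\quad
\theta_2(\tilde D,\tilde K,u)=\frac{-d-\sqrt{d^2-4mk}}{2m}.$$

The square root has nonnegative real part, so

$$\Re(\theta_2)\le\Re(\theta_1). \tag{4}$$

If $(\tau,u)$ is an eigenpair of the updated pencil, then $q(\tau)=0$, and so $\tau$ is one of these two roots.

We can now state Algorithm 3.1 of [1]. Our labels $r_\kappa=1$ and $r_\kappa=2$ correspond to $s_\kappa=1$ and $s_\kappa=-1$ there.

**Algorithm 3.1.** The input consists of the data of (2), the threshold $\hat\lambda$, and a margin $\varepsilon>0$.

**Step 1.** Form $B$ and set $\kappa\leftarrow0$.

**Step 2.** Compute the iterate $(\tilde D_\kappa,\tilde K_\kappa)$ by solving (2) with the cuts

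$$\Re\big(\theta_{r_j}(\tilde D,\tilde K,u_j)\big)\le\hat\lambda-\varepsilon,\qquad j=0,\dots,\kappa-1. \tag{5}$$

**Step 3.** Find a rightmost eigenvalue $\tau$ of $\lambda^2M+\lambda\tilde D_\kappa+\tilde K_\kappa$. If $\Re(\tau)\le\hat\lambda$, return the iterate and stop.

**Step 4.** Find a unit eigenvector $u_\kappa$ for $\tau$. Let $r_\kappa=1$ if $\tau=\theta_1(\tilde D_\kappa,\tilde K_\kappa,u_\kappa)$, and $r_\kappa=2$ otherwise. Increase $\kappa$ by one and return to Step 2.

**Remark.** It is implicit in [1] that the problems at Step 2 have feasible points. If one of them has none, we regard the run as ending there with a failure. The bound below holds in either case.

**Theorem 3.1** *Let $M$ be symmetric positive definite with smallest eigenvalue $\mu$, let $\hat\lambda\in\mathbb R$, $U>0$, and $\varepsilon>0$, and put*

$$\delta=\frac{\mu\,\varepsilon^2}{n\,(2+nU/\mu)}.$$

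*Any two iterates of Algorithm 3.1 differ by more than $\delta$ in some entry. Consequently, the algorithm terminates after computing at most $\lceil 2U/\delta\rceil^{\,n_{\rm nz}}$ iterates.*

**Proof.** Consider iterates with indices $\kappa<\ell$, and let $\Delta$ be the largest absolute difference between their corresponding entries. Put $u=u_\kappa$ and $r=r_\kappa$. Let $q_\kappa$ and $q_\ell$ be the polynomials (3) of the two iterates, both formed with the same vector $u$. Denote their roots $\theta_1,\theta_2$ by $a_1,a_2$ and by $b_1,b_2$, respectively. The algorithm did not stop at iteration $\kappa$, and iterate $\ell$ satisfies the cut made there. Hence

$$\Re(b_r)\le\hat\lambda-\varepsilon<\hat\lambda<\Re(a_r).$$

Take $z=a_1$ if $r=1$, and $z=b_2$ if $r=2$. By (4), $z$ is a root of one of the two polynomials and is at distance greater than $\varepsilon$ from *both* roots of the other. Writing that other polynomial in factored form, we obtain

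$$\mu\varepsilon^2<|q_\kappa(z)-q_\ell(z)|
=\big|z\,u^*(\tilde D_\kappa-\tilde D_\ell)u+u^*(\tilde K_\kappa-\tilde K_\ell)u\big|
\le n\,(|z|+1)\,\Delta, \tag{6}$$

where the last step uses $|u^*Au|\le\|A\|_{\max}\|u\|_1^2\le n\|A\|_{\max}$. The same estimate, applied to the quadratic equation that $z$ satisfies, gives $\mu|z|^2\le nU(|z|+1)$. Thus $|z|-1<|z|^2/(|z|+1)\le nU/\mu$, and (6) yields $\Delta>\delta$.

Finally, $B$ is a union of $\lceil 2U/\delta\rceil^{\,n_{\rm nz}}$ cubes of side at most $\delta$, and each cube contains at most one iterate. □

In particular, when the problems met at Step 2 are feasible, the algorithm stops at Step 3. It then returns a solution of (2) with the accumulated cuts (5), and every eigenvalue of the updated pencil has real part at most $\hat\lambda$. This is the full conclusion of [1, Theorem 3.1].

## 4 An illustrative example

The following instance shows that the factor $\varepsilon^2$ in $\delta$ has the right order. Let $0<\varepsilon<1/2$, and take $n=2$, $U=4$, $\hat\lambda=\varepsilon-1$, and

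$$M=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
D=\begin{pmatrix}4&0\\0&2\end{pmatrix},\qquad
K=\begin{pmatrix}4&0\\0&1-4\varepsilon^2\end{pmatrix}.$$

Prescribe the single eigenpair $\lambda_1=-2$, $x_1=(1,0)^T$, and suppose that Step 2 returns global minimizers.

The pencil (1) is $\mathrm{diag}\big((\lambda+2)^2,\ (\lambda+1)^2-4\varepsilon^2\big)$. It already has the prescribed eigenpair, so $(\tilde D_0,\tilde K_0)=(D,K)$. Its rightmost eigenvalue is $\tau=2\varepsilon-1>\hat\lambda$, with $u_0=(0,1)^T$ and $r_0=1$.

The resulting cut requires both roots of $t^2+\tilde d_{22}t+\tilde k_{22}$ to have real part at most $-1$. Their product $\tilde k_{22}$ must therefore be at least $1$. The unique nearest pair with $\tilde k_{22}\ge1$ is

$$\tilde D_1=D,\qquad \tilde K_1=\mathrm{diag}(4,1),$$

and it satisfies all the constraints, so it is the next iterate. Its eigenvalues are $-2$ and $-1$, and the algorithm stops.

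The two iterates differ in one entry, by $4\varepsilon^2$, while Theorem 3.1 gives $\delta=\varepsilon^2/20$. Letting $\varepsilon$ tend to zero, we see that $\varepsilon^2$ cannot be replaced by a lower power of $\varepsilon$ in the separation estimate. Moreover, this change of $4\varepsilon^2$ moves $\Re(\theta_1(\cdot,\cdot,u_0))$ by $2\varepsilon$, so this cut function is not Lipschitz on $B$.

## 5 Final remarks

We have derived finite termination from the single inequality (6), an elementary bound on the roots of a quadratic, and the pigeonhole principle. As in [1], the objective function plays no part, since all we use about an iterate is that it lies in $B$ and satisfies the earlier cuts. Theorem 3.1 therefore also holds for local or merely feasible solutions at Step 2. If the iterates lie in $B$ but the cuts are met only up to a tolerance $\sigma<\varepsilon$, it holds with $\varepsilon-\sigma$ in place of $\varepsilon$.

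The iteration bound is exponential in $n_{\rm nz}$, and we do not claim that it is sharp. It does not explain the very small iteration counts reported in [1]. Like the original theorem, it also gives no guarantee that the problems at Step 2 are feasible.
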